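\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Fastest non-overshooting PI control of a pure delay: an unconditional contact theorem and the small-band law of the settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the least time $T_s^*(\delta)$ in which a PI controller with nonnegative gains can settle the process $Ke^{-Ls}$ into a band $\delta$ without overshoot. Gulgonul described this optimum by contact equations, under a regularity condition, and conjectured that $T_s^*(\delta)=(L/2)\ln(1/\delta)+O(1)$. Without a regularity condition we prove that, whenever $T_s^*(\delta)/L$ is not an integer, every minimizer has a simple dominant real root and touches the setpoint in finite time. The multiplicity-induced-dominancy (MID) tuning is therefore optimal at no such band. We then determine the narrowest band attainable at time $TL$, with relative error $O(T^{-1+\eta})$ for every $\eta>0$, through a contact problem between parabolas and one fixed trigonometric series. As $\delta\to0$, the excess $T_s^*(\delta)/L-\frac12\ln(1/\delta)$ lies between $-\frac12\ln(1+e^2)$ and $\frac12\ln\ln\ln(1/\delta)+O(1)$. It is bounded on average in $\ln(1/\delta)$, but it is not bounded, so the conjecture is false. The MID tuning loses $(1+o(1))L\ln\ln(1/\delta)$ to the optimum, and the optimal normalized gains lie at distance $(\ln(1/\delta))^{-2+o(1)}$ from it.
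\end{abstract}

\section{Introduction}

Much of the analytical work on proportional-integral (PI) control of delay processes assigns characteristic roots. For a pure delay $L$, Boussaada, Mazanti and Niculescu \cite{bmn} showed that a single tuning, the generic multiplicity-induced-dominancy (GMID) point, produces a triple root, and that this root $-2/L$ is dominant. Dominancy of distinct real roots for the same class of neutral equations is treated in \cite{tbt}. Such results give decay rates. They do not say which tuning settles first into a given band when overshoot is forbidden.

That problem was posed by Gulgonul \cite{g1}. Theorem 1 of \cite{g1} states that a minimizer whose settling time is not a multiple of $L$ has at least two contacts with the constraints. The same paper argues that the optimal gains tend to the GMID point as $\delta\to0$, and computes the optimum down to $\delta=10^{-6}$. A sequel \cite{g2} treats monotone responses of plants with a lag, through the tangency of a real mode and a damped pair. We know of no later result on the pure delay problem. Two questions remain from \cite{g1}.

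The first question is what can be said about a minimizer unconditionally. The descent argument of \cite{g1} needs a sensitivity Wronskian to be nonzero, and the proof of this is listed there as open. The argument also considers only constraints that are active at finite times. Since the error tends to zero, a small change of the gains could create an overshoot arbitrarily late.

The second question is the size of the optimum. In \cite{g1} the term following $(L/2)\ln(1/\delta)$ is bounded above only by that of the GMID tuning, which has order $\ln\ln(1/\delta)$. It is conjectured there to be $O(1)$, and no rate is given for the gains.

This paper addresses both questions. First, whenever the optimal time is not a multiple of $L$, every minimizer has a spectral gap and a setpoint contact, and near it the constraints involve only a finite horizon (Theorem \ref{th:contact}). We do not remove the Wronskian condition, but it is now needed only for the second contact. Second, the narrowest band attainable at a large time is given asymptotically by a reduced contact problem in which the gains no longer appear (Theorem \ref{th:reduced}). Third, the conjecture is true on average and false pointwise, and the excess time is at most triply logarithmic (Theorem \ref{th:law}). Fourth, for small bands we locate the optimal gains and their setpoint contacts (Theorem \ref{th:gains}).

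The conjecture fails because of the ripple $R$ in the GMID error $(3t^2+3t+\frac35+R(t))e^{-2t}$, written here for $L=1$. This decomposition is due to \cite{g1}, whose Proposition 5 asserts that $R$ is bounded. We show that it is unbounded. At odd integers it resembles the series $\sum n^{-1}\sin(x/n)$, which Hardy and Littlewood \cite{hl} proved to be unbounded. Their argument is arithmetic and ours is not. Unbounded trigonometric solutions of delay equations go back to Gromova and Zverkin \cite{gz}. Since the feasibility proof for the GMID tuning in \cite{g1} uses Proposition 5, we rely on no theorem of that paper.

Section 2 sets up a normal form, and Section 3 proves the contact theorem. Section 4 analyzes the GMID point and its neighborhood. Section 5 derives the reduced problem, Section 6 draws the consequences, and Section 7 lists what remains open.

\section{Problem formulation and normal form}

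\subsection{Loop and constrained problem}

Let $K>0$ and apply a unit step to the unity feedback loop with controller $K_p+K_i/s$. As in \cite{g1}, time is measured in units of $L$, and $a=KK_p\ge0$, $b=KK_iL\ge0$. The error $E=E_{a,b}=1-y$ is taken right-continuous and equal to zero for $t<0$. It satisfies
\begin{equation}\label{eq:loop}
E(t)=1-aE(t-1)-b\int_0^{t-1}E\quad(t\ge0),\qquad \widehat E=\frac1\Delta,\qquad \Delta(s)=s+(as+b)e^{-s}.
\end{equation}
On each segment $[k,k+1)$ it is a polynomial in $(a,b,t)$, in which $t^k$ has coefficient $(-b)^k/k!$.

A tuning is \emph{feasible} if $E\ge0$. The feasible set is closed, and it is bounded because $E(2^-)=1-a-b$. For $0<\delta<1$ the settling time $T_s$ of a feasible tuning is the least $T\ge0$ with $E\le\delta$ on $[T,\infty)$. Its infimum over feasible tunings is $T_s^*(\delta)\ge1$. We also use the narrowest band attainable at time $T$,
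\[
d(T)=\min_{\text{feasible}}\ \sup_{t\ge T}E(t),
\]
and call a tuning \emph{$T$-optimal} if it attains $d(T)$. Both objectives have closed sublevel sets, so both minima are attained, and
\begin{equation}\label{eq:dual}
T_s^*(\delta)\le T\iff d(T)\le\delta.
\end{equation}
Lemma \ref{le:mult} shows that the GMID tuning, whose error decays, is feasible. Hence $T_s^*(\delta)$ is finite. The letter $C$ and implied constants denote positive numbers that depend only on quantities declared fixed.

\subsection{The normal form}

For $0\le q\le1$ and $0\le\gamma\le1+q$ consider the gains
\begin{equation}\label{eq:nf}
a=qe^{-\gamma},\qquad b=\gamma(1+q)e^{-\gamma},
\end{equation}
and put
\[
\eps=1-q,\qquad \kappa=1+q-\gamma,\qquad \theta=\eps+\kappa=2-\gamma.
\]
The GMID point $(e^{-2},4e^{-2})$ is $\theta=0$. The weighted error $v(t)=e^{\gamma t}E(t)$ has transform $1/D$, where
\[
D(p)=\Delta(p-\gamma)=p-\gamma+(qp+\gamma)e^{-p},\qquad D(0)=0,\quad D'(0)=\kappa.
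\]
This shifted form also occurs in \cite{tbt}. In the time domain it reads
\begin{equation}\label{eq:v}
v(t)+qv(t-1)=1+\gamma\int_{t-1}^tv\qquad(t\ge0).
\end{equation}
For every root $p$ of $D$,
\begin{equation}\label{eq:modal}
\int_0^1\big[\gamma+(p-\gamma)e^{p\sigma}\big]\,v(t-\sigma)\,d\sigma=e^{pt}-1\qquad(t\ge0).
\end{equation}
Indeed, by \eqref{eq:v} and $(p-\gamma)e^p=-(qp+\gamma)$, the left side $Y$ satisfies $Y'=p(Y+1)$ and $Y(0)=0$.

\begin{lemma}[normal form and floor]\label{le:nf}
Every feasible tuning has the form \eqref{eq:nf}, with no root of $\Delta$ in $\re s>-\gamma$. Moreover
\begin{equation}\label{eq:floor}
\sup_{t\ge T}E(t)\ge\frac{e^{\theta T}e^{-2T}}{1+e^2}\qquad(T\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $-\gamma$ be the abscissa of convergence of $\widehat E$. There is no root of $\Delta$ to its right, so it is finite. The abscissa of convergence of the Laplace transform of a nonnegative function is a singular point \cite[Ch.~II, Theorem 5b]{wid}. Hence $\Delta(-\gamma)=0$, which is \eqref{eq:nf} with $q=ae^\gamma$. Since $\Delta>0$ on $(0,\infty)$ and on $(-\gamma,\infty)$, we have $\gamma\ge0$ and $\kappa=\Delta'(-\gamma)\ge0$. For $a>0$ the neutral root chain has real parts tending to $\ln a$ \cite{pb}, so $q\le1$. Finally \eqref{eq:v} gives $v(T+1)+qv(T)\ge1$, which implies \eqref{eq:floor}.
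\end{proof}

In particular $\gamma\le2$, with equality only at the GMID point, as stated in \cite[Proposition 3]{g1}.

\subsection{Tunings with a multiple root}

The root $-\gamma$ is multiple exactly when $\kappa=0$. This is the curve $(a,b)=((\gamma-1)e^{-\gamma},\gamma^2e^{-\gamma})$, $1\le\gamma\le2$, which ends at the GMID point.

\begin{lemma}[positivity]\label{le:mult}
If $\kappa=0$, then $v(t)\ge1$ for $t\ge0$, and
\begin{equation}\label{eq:sens}
(\partial_a+\gamma\,\partial_b)E(t)\le-\tfrac16e^{-\gamma(t-1)}\qquad(t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $\eps>0$. Let $\psi(t)=v(t)-v(t-1)$. For $0\le\sigma<1$,
\[
\psi(\sigma)=e^{\gamma\sigma},\qquad \psi(1+\sigma)=e^{\gamma\sigma}(e^\gamma-\gamma-\gamma^2\sigma)\ge1-\tfrac{\gamma^2}2+\tfrac{\gamma^3}6\ge\tfrac13.
\]
We claim that $\psi\ge0$ everywhere. For $t\ge1$ put
\[
G(t)=\int_{t-1}^t\psi,\qquad V(t)=\int_{t-1}^t\psi^2-G(t)^2,\qquad J(t)=\int_0^16\sigma(1-\sigma)\psi(t-\sigma)\,d\sigma.
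\]
By \eqref{eq:v}, $\psi(t)+q\psi(t-1)=\gamma G(t)$ with $\gamma=1+q$. Hence $V'=-(1-q^2)(\psi(t-1)-G)^2\le0$. With $x=\gamma/2$,
\[
V(1)=e^\gamma\,\frac{\sinh x}{x}\Big(\cosh x-\frac{\sinh x}x\Big)\le e^{-\eps}x^2\,\frac{e^2-1}2\le\frac{16}5e^{-2\eps},
\]
because the factor after $e^\gamma$ is a power series with nonnegative coefficients that starts at $x^2$. The function $1-6\sigma(1-\sigma)$ has mean $0$ and mean square $1/5$ on $[0,1]$. The Cauchy--Schwarz inequality therefore gives $|G-J|\le\mu:=\frac45e^{-\eps}$.

Since $D(p)=p^2\int_0^1(1-\gamma\sigma)e^{-p\sigma}d\sigma$, we have $\int_0^1(1-\gamma\sigma)\psi(t-\sigma)d\sigma=1$ for $t\ge1$. Equivalently $\frac\gamma{12}J'+\frac\eps2G=1$. Thus $Z=2/\eps-J$ obeys $|Z'+rZ|\le r\mu$ with $r=6\eps/\gamma$. From $J(1)\ge0$ and $J'(1)\ge0$ we get $Z(1)\in[-\mu,2/\eps]$, and the differential inequality keeps $Z$ in this interval.

Let $\chi=1-e^{-r}$. The bounds $r/(1+r)\le\chi\le r/(1+r/2)$ give $6\eps/7\le\chi\le3\eps$. For $t\ge2$ we have $Z(t)\le(1-\chi)Z(t-1)+\chi\mu$, and so
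\[
G(t)-qG(t-1)\ge2-Z(t)+qZ(t-1)-\gamma\mu\ge2+(\chi-\eps)Z(t-1)-(\chi+\gamma)\mu.
\]
The right side is affine in $Z(t-1)$. At $-\mu$ it is at least $2-\frac85(1+2\eps)e^{-\eps}>0$. At $2/\eps$ it is at least $\frac{12}7-\frac85(1+\eps)e^{-\eps}>0$. Hence $\psi(t)-q^2\psi(t-2)=\gamma(G(t)-qG(t-1))>0$, and the claim follows by induction on the segment.

It follows that $v(t)=\sum_{0\le k\le t}\psi(t-k)\ge1$. The left side of \eqref{eq:sens} equals $-e^{-\gamma(t-1)}U(t-1)$, where
\[
\widehat U=\frac p{D^2}=\frac{\widehat\psi+\gamma\widehat\psi^{\,2}}{(1-e^{-p})(1+qe^{-p})},\qquad\text{so that}\qquad
U(t)\ge\sum_{k\ge0}\frac{1-(-q)^{k+1}}{1+q}\,\psi(t-k).
\]
All terms are nonnegative, and the one with $k$ even and $t-k\in[0,2)$ is at least $1/6$.
\end{proof}

\section{The finite-band optimum: setpoint contacts}

Extend each segment polynomial of $E$ to its closed segment. A \emph{setpoint contact} is a point where one of these polynomials vanishes. A \emph{band contact} is a point $t>T_s$ where one of them equals $\delta$. As in \cite{g1}, $W(t,t')$ is the determinant of the gradients of $E(t)$ and $E(t')$ with respect to $(a,b)$.

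\begin{theorem}[unconditional contact theorem]\label{th:contact}
Let $0<\delta<1$ and $T=T_s^*(\delta)>1$. The following hold for every minimizer if $T\notin\mathbb N$, and for at least one minimizer if $T\in\mathbb N$.

(i) The rightmost root of $\Delta$ is real and simple, and its real part is separated by a gap from those of the other roots. Moreover $a>e^{-2}$ and $0<b<2a\ln(1/a)$.

(ii) There is a setpoint contact $t_g<\infty$. There is also $H<\infty$ such that all nearby gains satisfy $0<E<\delta$ on $[H,\infty)$. In particular the contacts are finite in number.

(iii) If $T\notin\mathbb N$, then $E(T)=\delta$, and either there is a second contact or $W(T,t_g)=0$.
\end{theorem}

The proof uses a feasible family constructed in Lemma \ref{le:family}. Sections 4 and 5 do not depend on the present section.

\begin{proof}
By \eqref{eq:dual}, every $T$-optimal tuning is a minimizer. If $T\notin\mathbb N$, continuity at $T$ forces $E(T)=\delta$ for every minimizer. Then $d(T)=\delta$, and every minimizer is $T$-optimal. It is therefore enough to treat a $T$-optimal tuning.

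\emph{Step 1: $\kappa>0$.} The curve $\kappa=0$ has tangent $(2-\gamma)e^{-\gamma}(1,\gamma)$. By \eqref{eq:sens}, the GMID error is pointwise the smallest on this curve. Lemma \ref{le:family} provides feasible tunings with $0<\theta\to0$, $\eps=o(\theta)$ and $E(t)\le C(1+t)^2e^{-t}$. Their gains are $(e^{-2},4e^{-2})+\theta e^{-2}(1,2)+o(\theta)$. Choose $H'>T$ so that their errors after $H'$ are below $d(T)/2$. On $[T,H']$, by \eqref{eq:sens}, they lie below the GMID error by a positive multiple of $\theta$ once $\theta$ is small. So no tuning with $\kappa=0$ is $T$-optimal.

\emph{Step 2: $q<1$.} Suppose $q=1$. If $\gamma=0$, then $E$ alternates between $1$ and $0$. This is no better than the GMID error, which is at most $1$ by \eqref{eq:loop}. If $0<\gamma<2$, then $D(i\omega)=0$ for the $\omega\in(0,\pi)$ with $\omega\cot(\omega/2)=\gamma$. Take real parts in \eqref{eq:modal} at $p=i\omega$, $t=2\pi/\omega$. The right side vanishes, while the kernel $\sin(\omega\sigma)\,(\gamma\tan(\omega\sigma/2)-\omega)$ is negative on $(0,1)$. Thus $v\ge0$ vanishes on an interval. This is impossible, since $b>0$.

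\emph{Step 3: the tail.} A root of $D$ satisfies $|p-\gamma|=|qp+\gamma|$ if it is imaginary, and for $q<1$ this forces $p=0$. A half-plane $\re s\ge-\gamma'$ with $ae^{\gamma'}<1$ contains finitely many roots of $\Delta$. We can therefore choose such a $\gamma'\in(\gamma,3)$ for which the simple root $-\gamma$ is the only one. Nearby gains also have exactly one root $s_0$ there, and it is real. For large $|s|$ in this half-plane,
\[
\frac1{\Delta(s)}=\frac1{(s+3)(1+ae^{-s})}+O(|s|^{-2}).
\]
The first term is the transform of $\sum_{k\le t}(-a)^ke^{-3(t-k)}=O(e^{-\gamma't})$. Shifting the inversion contour for the remainder gives, uniformly for nearby gains,
\begin{equation}\label{eq:tail}
E(t)=e^{s_0t}/\Delta'(s_0)+O(e^{-\gamma't}).
\end{equation}
As $\Delta'(s_0)$ is close to $\kappa>0$, all nearby errors are positive after a common time.

\emph{Step 4: the contact.} Comparing transforms gives
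\begin{equation}\label{eq:conv}
E_{a,b}(t)-E_{a,b'}(t)=(b'-b)\,(E_{a,b}*E_{a,b'})(t-1).
\end{equation}
Suppose there is no setpoint contact. By Step 3, $E_{a,b'}>0$ for some $b'$ slightly larger than $b$. The right side of \eqref{eq:conv} is then continuous and positive on $[T,\infty)$. Also $E_{a,b'}\to0$, because $b'>0$ implies $s_0<0$. This contradicts $T$-optimality, so a setpoint contact exists. If $b=0$ we would have $E\ge1-a>0$. Hence $b>0$, and \eqref{eq:tail} gives (ii).

\emph{Step 5: the gains.} We have $b=B(\gamma)$, where $B(x)=x(a+e^{-x})$ and $B'(x)=a-(x-1)e^{-x}$. If $a\le e^{-2}$, then $B$ attains its maximum $b'$ over $[0,2]$ at a zero of $B'$, and $(a,b')$ lies on the curve $\kappa=0$. Then \eqref{eq:conv} and Lemma \ref{le:mult} give $E_{a,b}\ge E_{a,b'}\ge e^{-2t}$, which excludes a contact. So $a>e^{-2}$ and $B$ is strictly increasing. Since $q<1$, we get $b<B(\ln(1/a))=2a\ln(1/a)$. This proves (i).

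For (iii), suppose that $t_g$ is the only contact and $W(T,t_g)\ne0$. Some direction in the gain plane then decreases $E$ near $T$ and increases the relevant segment polynomial near $t_g$. Elsewhere on $[0,H]$ the constraints hold with a margin, and (ii) covers $[H,\infty)$. A small step contradicts $T$-optimality.
\end{proof}

\section{The limit point: the GMID ripple and nearby tunings}

\subsection{A uniform expansion}

At $\theta=0$ the roots of $D$ are a triple root at $0$ and the points $\pm i\zeta_n$, where $\zeta_1<\zeta_2<\cdots$ are the positive solutions of $\tan(\zeta/2)=\zeta/2$ \cite{bmn}. Write
\[
\zeta_n=\nu_n-\beta_n,\qquad \nu_n=(2n+1)\pi,\qquad \beta_n=2\arctan(2/\zeta_n).
\]
By the implicit function theorem, $\beta_n=2/(\pi n)+O(n^{-2})$ is analytic in $1/n$ for large $n$. Its forward differences of any fixed order $r$ therefore satisfy
\begin{equation}\label{eq:diff}
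\nabla^r\beta_n\sim(-1)^r\,\frac{2\,r!}{\pi}\,n^{-r-1}.
\end{equation}
Put $Q(u)=3u^2+3u+\frac35$, so that $Q\ge-\frac3{20}$. Following \cite{g1}, define the ripple by $v=Q+R$ for $t\ge0$ at $\theta=0$, and let $R=0$ for $t<0$. Lemma \ref{le:mult} gives $Q+R\ge1$ on $[0,\infty)$.

\begin{lemma}[slow part and ripple]\label{le:exp}
Let $\eps,\kappa\ge0$ be small. The roots of $D$ in the unit disc are those of $p(p^2+2\xi p+\Omega)$, where $\xi,\Omega$ are analytic in $(\eps,\kappa)$ and
\begin{equation}\label{eq:xi}
\xi=\tfrac32\eps\,(1+O(\theta)),\qquad \Omega=6\kappa\,(1+O(\theta)).
\end{equation}
The other roots are $p_n=i\zeta_n+\ln q+O(\theta/n)$, $n\ge1$, and their conjugates, and $\re p_n\le-\eps/2$. Let $g$ solve
\[
g''+2\xi g'+\Omega g=1,\qquad g(0)=g'(0)=0.
\]
There are coefficients $(h_0,h_1,h_2)=(6,3,\frac35)+O(\theta)$, with $\Omega=h_0\kappa$, such that $S=h_0g+h_1g'+h_2g''$ satisfies
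\begin{equation}\label{eq:exp}
|v(t)-S(t)-q^tR(t)|\le Ce^{-\eps t/2}\ln\big(1+\theta(1+t)\big)\qquad(t\ge0).
\end{equation}
Moreover, for $t>0$,
\begin{equation}\label{eq:R}
\frac{R(t^+)+R(t^-)}2=\sum_{n\ge1}\Big(\frac2{\zeta_n}\sin\zeta_nt-\frac4{\zeta_n^2}\cos\zeta_nt\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $D_0$ denote $D$ at $\theta=0$, and let $N(p)=(1+|p|)(1+|e^{-p}|)$. Outside the unit discs about $0$ and $\pm i\zeta_n$ we have $|D_0|\ge N/C$. For large $|p|$ this follows from $D_0=p(1+e^{-p})+O(1+|e^{-p}|)$, and for bounded $|p|$ from compactness. Also $|D-D_0|\le C\theta N$. By Rouch\'e's theorem, $D$ has three roots in the central disc, one in each other disc, and no more. On the circles $|p|=2\pi k$ we have $1/D=O(1/k)$. By Laplace inversion and Jordan's lemma, $\frac12(v(t^+)+v(t^-))$ is the sum of the residues of $e^{pt}/D$, taken in conjugate pairs.

The Weierstrass preparation theorem shows that the central roots contribute a principal part
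\[
\frac{h_0+h_1p+h_2p^2}{p(p^2+2\xi p+\Omega)}=\widehat S(p)
\]
with coefficients analytic in $(\eps,\kappa)$. The values of the $h_i$ come from $1/D_0=6p^{-3}+3p^{-2}+\frac35p^{-1}+O(1)$. The residue at $0$ gives $\Omega=h_0\kappa$. Next,
\[
\frac{e^{p/2}D(p)}p=(2-\eps)\cosh\frac p2+\eps\sinh\frac p2-\gamma\,\frac{\sinh(p/2)}{p/2}
=\kappa+\frac\eps2p+\Big(\frac16+O(\theta)\Big)p^2+O(p^3).
\]
For $\eps=0$ this function is even, so $\xi=0$. For $\kappa=0$ it shows that $2\xi\sim3\eps$. This proves \eqref{eq:xi}.

In the disc about $i\zeta_n$ the equation $D=0$ is
\[
p=i\nu_n+\ln q+\operatorname{Log}\frac{1+\gamma/(qp)}{1-\gamma/p}.
\]
The logarithm differs by $O(\theta/n)$ from its value at $\theta=0$, whose derivative $-4/(p^2-4)$ is $O(n^{-2})$ and of modulus less than $1/2$. Hence $p_n-i\zeta_n=O(\theta)$, and substituting back gives the stated formula for $p_n$. With $x=\re p_n=O(\theta)$, the equation $e^{2x}|p_n-\gamma|^2=|qp_n+\gamma|^2$ becomes
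\[
(e^{2x}-1)|p_n-\gamma|^2-2(1+q)\gamma x=-(1-q^2)|p_n|^2.
\]
The left side is $(2+O(\theta))|p_n|^2x$, so $x\le-\eps/2$.

At a root, $D'(p)=1+qe^{-p}+p-\gamma$. Thus $1/D_0'(i\zeta_n)=-(2+i\zeta_n)/\zeta_n^2$, which gives \eqref{eq:R}. It also follows that
\[
\frac1{D'(p_n)}-\frac1{D_0'(i\zeta_n)}=O\Big(\frac\theta{n^2}\Big),\qquad
|e^{p_nt}-q^te^{i\zeta_nt}|\le Ce^{-\eps t/2}\min\Big(1,\frac{\theta t}n\Big).
\]
Since $\sum n^{-1}\min(1,z/n)\le C\ln(1+z)$ for $z\ge0$, we obtain \eqref{eq:exp} off the integers. Right-continuity gives it everywhere.
\end{proof}

The quantities $(g'')^2+\Omega(g')^2$ and $(g')^2+\Omega g^2-2g$ are nonincreasing. So $|g''|\le1$ and $(g')^2\le2g$ for $t\ge0$. Consequently, on $[0,\infty)$,
\begin{equation}\label{eq:Sg}
\sqrt g\ \text{ is 1-Lipschitz},\qquad 5g-C\le S\le7g+C.
\end{equation}

\subsection{The size of the ripple}

Let $R^\sharp(x)=\sup_{x\le t<x+1}|R(t)|$.

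\begin{lemma}[the ripple is bounded only on average]\label{le:ripple}
(i) $|R(t)|\le C\ln(2+t)$ for $t\ge0$. (ii) $\int_0^XR^\sharp(x)^2dx\le CX$ for $X\ge1$. (iii) $\limsup_{t\to\infty}R(t)=+\infty$.
\end{lemma}

\begin{proof}
Let $X\ge1$, $0\le x\le X$ and $x\le t<x+1$. By right-continuity we may assume $t\notin\mathbb Z$. In \eqref{eq:R} we drop the cosines and replace $2/\zeta_n$ by $2/\nu_n$. We then replace $\beta_nt$ by $\beta_nx$ for $n\le X$, and by $0$ for $n>X$. Each change costs $O(1)$. The partial sums of $\sum\nu_n^{-1}\sin\nu_nt$ are uniformly bounded, so
\begin{equation}\label{eq:trunc}
R(t)=\sum_{n\le X}\frac2{\nu_n}\sin(\nu_nt-\beta_nx)+O(1).
\end{equation}
Taking $X=x+1$ gives (i).

For (ii) we use Weyl differencing. For a power of two $N\le X$, let $B_N(x)$ be the supremum over real $t$ of $|\sum\nu_n^{-1}e^{i\nu_nt-i\beta_nx}|$, summed over the block $N\le n<2N$, $n\le X$. Since $\nu_{n+k}-\nu_n$ does not depend on $n$,
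\[
B_N(x)^2\le\frac CN+2\sum_{1\le k<N}\Big|\sum_n\frac{e^{i(\beta_n-\beta_{n+k})x}}{\nu_n\nu_{n+k}}\Big|,
\]
where $n$ and $n+k$ lie in the block. For large $N$, \eqref{eq:diff} with $r=2$ shows that the frequencies of the inner sum are at least $k/(CN^3)$ apart. The mean value theorem of Montgomery and Vaughan \cite{mv} states that
\[
\int_0^X\Big|\sum z_ne^{i\mu_nx}\Big|^2dx\le\Big(X+\frac{2\pi}\rho\Big)\sum|z_n|^2
\]
for real frequencies at least $\rho$ apart. So the inner sum has mean modulus $O(N^{-3/2}+(kX)^{-1/2})$ on $[0,X]$, and $B_N^2$ has mean $O(N^{-1/2}+(N/X)^{1/2})$. The square roots of these bounds have a bounded sum over $N$. Minkowski's inequality and \eqref{eq:trunc} give (ii).

For (iii) let $f(x)=\sum_n(2/\zeta_n)\sin\beta_nx$. This series converges absolutely, and $f$ is Lipschitz because $\sum\beta_n/\zeta_n<\infty$. By \eqref{eq:v} the jumps of $R$ at positive integers are $\pm1$. So \eqref{eq:R} gives $R(k)=f(k)+O(1)$ for odd $k$. It suffices to show that $F=\sup_{x\ge0}f(x)$ is infinite.

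Consider the Abel mean $\mathcal M[\phi]=\lim_{\tau\downarrow0}\tau\int_0^\infty e^{-\tau x}\phi(x)\,dx$. For real $\mu$, termwise integration gives
\[
\mathcal M[fe^{i\mu x}]=\lim_{\tau\downarrow0}\sum_n\frac2{\zeta_n}\,\frac{\tau\beta_n}{(\tau-i\mu)^2+\beta_n^2}.
\]
If $\mu\ne0$, the terms with $\beta_n<|\mu|/2$ total $O(\tau)$. The limit is then $\pm i/\zeta_n$ when $\mu=\pm\beta_n$, and zero otherwise. If $\mu=0$, each term tends to zero, and as $n\to\infty$ the terms are asymptotic to $2\tau/(\pi^2n^2\tau^2+4)$, uniformly in $\tau$. Hence
\[
\mathcal M[f]=\int_0^\infty\frac{2\,dz}{\pi^2z^2+4}=\frac12.
\]

Fix $x_0\ge0$ and $N$. Choose a $\mathbb Z$-basis $(\alpha_j)$ of the group generated by $\beta_1,\dots,\beta_N$. Let $\Pi(x)=\sum_\mu w_\mu e^{i\mu x}$ be the Bochner--Fej\'er kernel, that is, the product of Fej\'er kernels evaluated at the points $\alpha_jx$. Then $\Pi\ge0$, $w_0=1$ and $w_\mu=w_{-\mu}\in[0,1]$. Also $w_{\beta_n}\to1$ for $n\le N$ as the order of the kernels grows. Therefore
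\[
F\ge\mathcal M[f(x)\Pi(x-x_0)]=\frac12+\sum_nw_{\beta_n}\frac2{\zeta_n}\sin\beta_nx_0.
\]
Letting the order and then $N$ tend to infinity gives $F\ge\frac12+f(x_0)$. As $x_0$ is arbitrary, $F=\infty$.
\end{proof}

From \eqref{eq:exp} and part (i) we obtain, for $t\ge0$,
\begin{equation}\label{eq:vS}
|v(t)-S(t)|\le Ce^{-\eps t/2}\ln(2+t)\le C\ln(2+1/\eps).
\end{equation}

\subsection{Troughs of the slow part}

When $\Omega>\xi^2$ put
\[
\omega=\sqrt{\Omega-\xi^2},\qquad P=\frac{2\pi}\omega,\qquad \lambda=e^{-\xi P},\qquad c_j=\frac{1-\lambda^j}\kappa.
\]
Then $g'(u)=e^{-\xi u}\sin(\omega u)/\omega$, so $g(u)\ge0$ for $|u|\le P/2$. Since $g-1/\Omega$ is a damped sinusoid,
\begin{equation}\label{eq:per}
g(jP+u)=c_j/h_0+\lambda^jg(u),\qquad S(jP+u)=c_j+\lambda^jS(u).
\end{equation}
The slow part thus returns after each period to a raised copy of its initial parabola. Placing one of these troughs at the settling time removes the factor $3t^2$ of the GMID error.

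\begin{lemma}[trough expansion]\label{le:trough}
Fix $A$. Let $\Omega>\xi^2$ and $\xi P\le1$, and let $\Lambda\ge1$ with $\theta\Lambda$ sufficiently small. Let $t=jP+u\ge0$, with an integer $j\ge0$ and $|u|\le P/2$.

(i) If $S(t)\le A\Lambda$, then $c_j+u^2=O(\Lambda)$.

(ii) If $c_j+u^2\le A\Lambda$, then $c_j=jc_1(1+O(\theta\Lambda))$ and
\[
v(t)=c_j+Q(u)+R(t)+O\big(\theta(\Lambda^2+t)\big).
\]
\end{lemma}

\begin{proof}
For $|u|\le P/2$ the formula for $g'$ gives $|g'(u)|\le2|u|$ and $u^2/10\le g(u)\le u^2$. With \eqref{eq:Sg} and \eqref{eq:per} this proves (i). It also gives $g''(u)=1+O(\theta(1+u^2))$. Integrating twice, $S(u)=Q(u)+O(\theta(1+u^4))$.

In case (ii), $\lambda^j=1-\kappa c_j=1-O(\theta\Lambda)$. The first claim follows from $j\lambda^jc_1\le c_j\le jc_1$, and \eqref{eq:per} gives $S(t)=c_j+Q(u)+O(\theta\Lambda^2)$. Also $\eps t\le C\xi jP+\theta|u|=O(\theta\Lambda)$. Hence $(1-q^t)R(t)=O(\theta\Lambda\ln(2+t))=O(\theta(\Lambda^2+t))$. Now apply \eqref{eq:exp}.
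\end{proof}

\section{The small-band optimum: a reduced contact problem}

For $P>0$ let $c(P)$ be the least $c\ge0$ such that
\begin{equation}\label{eq:cP}
Q(t-jP)+jc+R(t)\ge0\qquad\text{for all }t\ge0\text{ and all integers }j\ge1.
\end{equation}
Define
\[
\Phi(T,P)=\sup_{t\ge T}e^{-2(t-T)}\big[Q(t-P)+c(P)+R(t)\big],\qquad \Phi(T)=\inf_{P>0}\Phi(T,P).
\]
In words, a train of equally spaced parabolas is raised until it clears the fixed curve $-R$, and only the spacing is left to choose.

To bound these quantities put $Z(x)=\sup_{t\ge0}[\,|R(t)|-Q(t-x)]_+$ and $Z^*(x)=\sup_{j\ge1}Z(jx)/j$. By Lemma \ref{le:ripple}(i), both are $O(\ln(2+x))$. Directly from the definitions,
\begin{equation}\label{eq:Phib}
c(P)\le Z^*(P),\qquad R(T)-\tfrac3{20}\le\Phi(T)\le\Phi(T,T)\le C+2Z^*(T).
\end{equation}

\begin{theorem}[reduced contact problem]\label{th:reduced}
For every fixed $\eta>0$, as $T\to\infty$,
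\[
e^{2T}d(T)=\Phi(T)+O(T^{-1+\eta}).
\]
\end{theorem}

By \eqref{eq:floor} the left side is at least $1/(1+e^2)$, so the error is also small in relative terms. The proof needs a feasible tuning for each large spacing, and a converse showing that every competitive tuning has a trough near $T$.

\begin{lemma}[a feasible family]\label{le:family}
For large $P$ put $\Lambda=\ln P$, $c=c(P)+\Lambda/P$ and $\omega=2\pi/P$. The tuning with $\xi=c\omega^2/(6P)$ and $\Omega=\omega^2+\xi^2$ is feasible. It satisfies $\theta\asymp P^{-2}$, $\eps=O(\Lambda P^{-3})$, $|v-S|\le C\Lambda$ and $E(t)\le C(1+t)^2e^{-t}$. For $t-P=O(\sqrt\Lambda)$,
\begin{equation}\label{eq:first}
v(t)=Q(t-P)+c(P)+R(t)+O(\Lambda/P).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{le:exp}, $(\eps,\kappa)\mapsto(\xi,\Omega)$ is a local diffeomorphism that preserves the positive quadrant, so the tuning exists. As $\Lambda/P\le c\le C\Lambda$, we have $P^{-4}\le\eps\le C\Lambda P^{-3}$ and $\kappa=\frac16\omega^2(1+O(P^{-2}))$. Hence $c_1=c\,(1+O(\Lambda P^{-2}))$. The bounds on $v-S$ and $E$ follow from \eqref{eq:Sg} and \eqref{eq:vS}.

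Write $t=jP+u$ with $|u|\le P/2$. Whenever $c_j+u^2=O(\Lambda)$, Lemma \ref{le:trough}(ii) gives
\[
v(t)=jc+Q(u)+R(t)+O((j+1)/P).
\]
The case $j=1$ is \eqref{eq:first}. If $v(t)<0$, then $S(t)\le C\Lambda$, so this formula applies by Lemma \ref{le:trough}(i). For $j=0$ it gives $v(t)\ge1-O(1/P)$. For $j\ge1$, \eqref{eq:cP} gives $v(t)\ge j\Lambda/P-O(j/P)$. Both bounds are positive, a contradiction.
\end{proof}

\begin{lemma}[localization]\label{le:loc}
Fix $A$ and $0<\eta<1/2$. Let $T$ be large and $\Lambda=\ln T$. Suppose that a feasible tuning has $\sup_{t\ge T}E\le A\Lambda e^{-2T}$. Then $\Omega>\xi^2$, $\xi P\le1$, and there is an integer $1\le m\le T^\eta$ with
\[
mP=T+O(\sqrt\Lambda),\qquad T^{-\eta}\le c_1\le c_m=O(\Lambda),
\]
\[
\eps=O(\theta\Lambda/T),\qquad \theta=\frac{2\pi^2m^2}{3T^2}\big(1+O(\Lambda/T)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, $\theta=O(\Lambda/T)$. Since $v(T)\le A\Lambda$, \eqref{eq:Sg} and \eqref{eq:vS} give $g(T)=O(\Lambda)$ and $S(T)=O(\Lambda)$. Suppose that $\Omega\le\xi^2$, or that $\Omega>\xi^2$ and $T\le P/2$. Then $g'\ge0$ on $[0,T]$, and $g'(t)\ge t/2$ on $[0,\sqrt T]$ because $\xi\sqrt T\to0$. This gives $g(T)\ge T/4$, a contradiction.

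So $T=mP+u$ with $m\ge1$ and $|u|\le P/2$. By \eqref{eq:per}, $c_m=O(\Lambda)$. Hence $\xi mP=-\ln(1-\kappa c_m)=O(\kappa\Lambda)$, and in particular $\xi P\le1$. Lemma \ref{le:trough}(i) gives $u=O(\sqrt\Lambda)$. The estimates for $\eps$ and $\theta$ now follow from \eqref{eq:xi}. They imply $P\asymp\theta^{-1/2}$ and $T^{1/3}\le P\le2T$.

It remains to bound $c_1$ from below. The point is that a very low first trough would put many modes $e^{i\zeta_nt}$ in phase. Apply \eqref{eq:modal} with $p=-\xi+i\omega$ and $t=P$. The right side is $-\kappa c_1$. The kernel is $p(1-\gamma\sigma)+p^2(\sigma-\gamma\sigma^2/2)+O(|p|^3)$, with real part $-\omega^2[\sigma(1-\sigma)+O(T^{-1/3})]$. By Lemma \ref{le:trough}(ii), $0\le v\le C\Lambda$ on $[P-1,P]$. Hence
\[
\int_0^1\sigma(1-\sigma)\,v(P-\sigma)\,d\sigma\le CY,\qquad Y:=c_1+\Lambda T^{-1/3}.
\]
Treating separately the points within $\rho$ of the ends gives $\int_{P-1}^Pv\le C(\Lambda\rho+Y/\rho)$ for every $\rho>0$. So this integral is $O(\sqrt{\Lambda Y})$.

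Next apply \eqref{eq:modal} with $p=p_n$ and $t=P$. The kernel is $O(n)$, and $e^{p_nP}-e^{i\zeta_nP}=O(\theta P)=O(T^{-1/3})$. Therefore
\[
\operatorname{dist}(\zeta_nP,\,2\pi\mathbb Z)\le Cn\sqrt{\Lambda Y}\qquad(n\ge1).
\]
Fix $r\ge2$. By \eqref{eq:diff} there is $n\asymp P^{1/(r+1)}$ with $1\le|P\,\nabla^r\zeta_n|\le2$. This difference is at distance at least $1$ from $2\pi\mathbb Z$, so $1\le Cn\sqrt{\Lambda Y}$. Thus $\Lambda Y\ge T^{-2/(r+1)}/C$. Choosing $r$ with $2/(r+1)<\eta/2$ gives $c_1\ge T^{-\eta/2}$. Finally $m\le2c_m/c_1\le T^\eta$ by Lemma \ref{le:trough}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reduced}]
Let $\Lambda=\ln T$ and $M=e^{2T}d(T)\ge1/(1+e^2)$.

For the upper bound choose $P$ with $\Phi(T,P)\le\Phi(T)+1/T=O(\Lambda)$. The value at $t=T$ shows that $Q(T-P)=O(\Lambda)$, so $P=T+O(\sqrt\Lambda)$. Take the tuning of Lemma \ref{le:family}. For $T\le t\le T+\sqrt\Lambda$, \eqref{eq:first} and $\theta t=O(1/T)$ give
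\[
e^{2T}E(t)=e^{\theta t}e^{-2(t-T)}v(t)\le\Phi(T)+O(\Lambda/T).
\]
For larger $t$ we have $v(t)\le C(\Lambda+(t-T)^2)$, by \eqref{eq:Sg} and $g(P)=O(\Lambda)$. In that range $e^{2T}E(t)=e^{\theta T}e^{-\gamma(t-T)}v(t)$ is uniformly $o(1)$, hence below $M/2$. It follows that $M\le\Phi(T)+O(\Lambda/T)$.

In particular $M=O(\Lambda)$, so Lemma \ref{le:loc} applies to a $T$-optimal tuning. We claim that, for this tuning,
\begin{equation}\label{eq:cm}
c(mP)\le c_m+C\theta T.
\end{equation}
Let $j\ge1$, $t\ge0$ and $u=t-jmP$, and suppose that $jc_m+Q(u)+R(t)<0$. By Lemma \ref{le:ripple}(i), $jc_m+u^2\le C(\Lambda+\ln j)$. Since $c_m\ge T^{-1/2}$, this forces $j\le T$. Hence $c_{jm}+u^2\le jc_m+u^2=O(\Lambda)$, and in particular $|u|\le P/2$. Lemma \ref{le:trough}(ii) at the trough $jm$ gives
\[
0\le v(t)\le jc_m+Q(u)+R(t)+Cj\theta T.
\]
This proves \eqref{eq:cm}.

For $T\le t\le T+\sqrt\Lambda$, the same lemma at the trough $m$ and \eqref{eq:cm} give
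\[
Q(t-mP)+c(mP)+R(t)\le v(t)+C\theta T\le Me^{2(t-T)}+C\theta T.
\]
For larger $t$ the left side, multiplied by $e^{-2(t-T)}$, is uniformly $o(1)$. Thus $\Phi(T)\le\Phi(T,mP)\le M+C\theta T$. By Lemma \ref{le:loc}, $\theta T=O(T^{-1+2\eta})$ with $\eta>0$ arbitrarily small.
\end{proof}

\section{The settling law and the optimal gains}

Throughout this section $\ell=\frac12\ln(1/\delta)$.

\begin{theorem}[settling law]\label{th:law}
There is an absolute constant $C$ such that the following hold.

(i) $T_s^*(\delta)\ge\ell-\frac12\ln(1+e^2)$ for every $0<\delta<1$.

(ii) $T_s^*(\delta)\le\ell+\frac12\ln\ln\ell+C$ for all sufficiently small $\delta$.

(iii) For $X\ge1$ and $A\ge0$, the set of $\ell\in(0,X]$ with $T_s^*(\delta)>\ell+A$ has measure at most $CXe^{-3A}$. In particular the mean of $|T_s^*(\delta)-\ell|$ over $\ell\in(0,X]$ is bounded.

(iv) $\limsup_{\delta\to0}\,(T_s^*(\delta)-\ell)=+\infty$.
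\end{theorem}

\begin{proof}
Let $M(T)=e^{2T}d(T)$. By \eqref{eq:dual}, $T_s^*(\delta)>T$ if and only if $M(T)>e^{2(T-\ell)}$. Part (i) follows from $M\ge1/(1+e^2)$. Part (ii) follows from $M(T)=O(\ln T)$, which holds by Theorem \ref{th:reduced} and \eqref{eq:Phib}.

For (iii), note that $Q\ge k^2-C$ on $[k,k+1]$. Therefore
\[
Z(x)\le C+\sup_{k\in\mathbb Z}\,[R^\sharp(x+k)-k^2]_+.
\]
For $0\le x\le X$ only $|k|\le CX$ contribute. Since $\sum_k[z-k^2]_+^{3/2}\le C(1+z^2)$, Lemma \ref{le:ripple}(ii) gives $\int_0^XZ^{3/2}\le CX$. Hence
\[
\int_0^XZ^*(T)^{3/2}\,dT\le\sum_{j\ge1}j^{-3/2}\int_0^XZ(jT)^{3/2}\,dT\le CX.
\]
By Theorem \ref{th:reduced}, \eqref{eq:Phib} and $d\le1$, we have $M\le C+2Z^*$ for all $T$. So $\int_0^XM^{3/2}\le CX$. Markov's inequality bounds the measure in (iii) by $C(X+A)e^{-3A}$, and by (ii) the set is empty unless $A\le CX$. Integration in $A$, together with (i), bounds the mean.

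For (iv), Lemma \ref{le:ripple}(iii), \eqref{eq:Phib} and Theorem \ref{th:reduced} give $T_k\to\infty$ with $M(T_k)\to\infty$. Take $\delta_k=d(T_k)/2$, which tends to zero. Then $T_s^*(\delta_k)>T_k=\ell_k+\frac12\ln(M(T_k)/2)$.
\end{proof}

Part (iv) disproves the conjecture of \cite{g1}, and part (iii) is the form in which it survives. By Lemma \ref{le:ripple}(i) the GMID error is $(3t^2+O(t))e^{-2t}$. Its settling time is therefore $\ell+\ln\ell+O(1)$, as stated in \cite[Proposition 4]{g1}. Parts (i) and (ii) now give
\[
T_s^{\mathrm{GMID}}(\delta)-T_s^*(\delta)=(1+o(1))\ln\ln(1/\delta).
\]
This proves the growth of the gap observed numerically in \cite{g1} and identifies its constant.

\begin{theorem}[gains and contacts]\label{th:gains}
Fix $\eta>0$ and let $\delta$ be sufficiently small. For every minimizer there is an integer $1\le m\le\ell^\eta$ such that, uniformly as $\delta\to0$,
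\[
a=e^{-2}\Big(1+(1+o(1))\frac{2\pi^2m^2}{3\ell^2}\Big),\qquad b=4e^{-2}\Big(1+(1+o(1))\frac{\pi^2m^2}{3\ell^2}\Big).
\]
The period $P$ of its slow pair of roots satisfies $mP=\ell+O(\sqrt{\ln\ell})$. Every setpoint contact lies within $O(\sqrt{\ln\ell})$ of a time $jP$ with $j$ an integer, $1\le j\le\ell^\eta$.
\end{theorem}

\begin{proof}
We may assume $\eta<1$. Let $T=T_s^*(\delta)$ and $\Lambda=\ln T$. By Theorem \ref{th:law}, $T=\ell+O(\ln\ln\ell)$ and $\delta\le C\Lambda e^{-2T}$. So Lemma \ref{le:loc} applies, with $\eta/2$ in place of $\eta$. The gains follow from
\[
a=e^{-2}(1-\eps)e^\theta,\qquad b=e^{-2}(2-\theta)(2-\eps)e^\theta,\qquad \eps=o(\theta).
\]
Next, $\xi P\ge1-\lambda=\kappa c_1$ gives $\eps\ge T^{-4}$. By \eqref{eq:vS}, $S\le C\Lambda$ at a setpoint contact $jP+u$, where $|u|\le P/2$. Lemma \ref{le:trough} then gives $u=O(\sqrt\Lambda)$ and $j\le2c_j/c_1\le C\Lambda T^{\eta/2}\le\ell^\eta$. The same lemma excludes $j=0$, since $Q+R\ge1$.
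\end{proof}

\section{Conclusions and open problems}

For small bands the fastest non-overshooting PI tuning splits the GMID triple root into a real root and a slow pair, and places a trough of the resulting oscillation at the settling time. How low the trough can be set depends on the neutral ripple. The ripple is bounded in mean square, so the excess over $(L/2)\ln(1/\delta)$ is bounded on average. It is unbounded pointwise, and so is the excess.

Three questions are left open. The first is whether the alternative $W(T,t_g)=0$ in Theorem \ref{th:contact}(iii) ever occurs without a second contact. The second is the maximal order of the excess, since our proof of unboundedness gives no rate and we do not claim that the triple logarithm is attained. The third is whether some exact minimizer always has $m=1$ in Theorem \ref{th:gains}. The proof of Theorem \ref{th:reduced} shows only that tunings with $m=1$ attain $d(T)$ up to a factor $1+O(T^{-1+\eta})$.

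\begin{thebibliography}{9}
\bibitem{bmn} I. Boussaada, G. Mazanti, S.-I. Niculescu, The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions, Comptes Rendus Math\'ematique 360 (2022) 349--369.
\bibitem{tbt} C. Tamekue, I. Boussaada, K. Trabelsi, Prescribed exponential stabilization of scalar neutral differential equations: Application to neural control, arXiv:2406.13730 (2024).
\bibitem{g1} S. Gulgonul, Minimum settling-time PI control of pure delay processes under a hard non-overshoot constraint: exact boundary-contact characterization and the role of the MID point, arXiv:2606.15418 (2026).
\bibitem{g2} S. Gulgonul, Monotonic, minimum-settling-time PI tuning for first-order-plus-dead-time plants: A tangency characterization, arXiv:2606.22217 (2026).
\bibitem{hl} G. H. Hardy, J. E. Littlewood, Notes on the theory of series (XX): On Lambert series, Proceedings of the London Mathematical Society (2) 41 (1936) 257--270.
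\bibitem{gz} P. S. Gromova, A. M. Zverkin, Trigonometric series whose sum is a continuous unbounded function on the real axis and is a solution of an equation with deviating argument, Differentsial'nye Uravneniya 4(10) (1968) 1774--1784.
\bibitem{wid} D. V. Widder, The Laplace Transform, Princeton University Press, 1941.
\bibitem{pb} J. R. Partington, C. Bonnet, $H_\infty$ and BIBO stabilization of delay systems of neutral type, Systems \& Control Letters 52 (2004) 283--288.
\bibitem{mv} H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, Journal of the London Mathematical Society (2) 8 (1974) 73--82.
\end{thebibliography}
\end{document}
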